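# Local Asymptotic Equivalence of the Nonparametric Cox Model and a Poisson Process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Cox model is studied with at most one failure per individual, a $d$-dimensional time dependent covariate, an unknown baseline hazard, and perturbations of the regression function of Hölder smoothness $s$. The question is when the risk sets can be replaced by their population limit without affecting any decision problem. The answer depends on an index $\kappa\le\min(d,2)$ that measures the dimension of the covariate paths. Under two-sided bounds and a regularity condition on the at-risk density, the model is asymptotically equivalent, in Le Cam's sense, to a Poisson process when $s>(d-\kappa)/2$. The equivalence is local, on neighborhoods of nonparametric size. It fails for $s<(d-\kappa)/2$ if $\kappa>0$ and the paths satisfy a matching covering bound. For moving covariates the theorem reaches below $s=d/2$, where the white noise approximation fails. In examples with one drifting or two diffusing covariates it holds for every $s>0$.

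*AMS subject classifications.* Primary 62B15; Secondary 62N02, 62G20, 60G55.

*Key words and phrases.* Counting Process, Time Dependent Covariates, Le Cam Distance, Poisson Approximation, Smoothness Threshold.

*Running Head:* Poisson Approximation of the Cox Model

## 1. Introduction

In the model of Cox[8], an individual with covariate $X(t)\in\mathbb R^d$ at time $t$ fails at rate

$$\lambda(t)\exp\{\theta(X(t))\},\tag{1.1}$$

where neither $\lambda$ nor $\theta$ is known. O'Sullivan[21] estimated $\theta$ by penalized partial likelihood and obtained the optimal regression rate when $\theta$ has more than $5d/2$ Sobolev derivatives. He compared the partial likelihood with a limiting version, in which every average over a risk set becomes an integral against the population at-risk density $y(t,x)$.

There is an experiment in which this replacement is exact. One observes a Poisson process with intensity

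$$n\,y(t,x)\,\lambda(t)\,e^{\theta(x)}\,dt\,dx,\tag{1.2}$$

with $y$ fixed. Given the times, the covariate values are independent with densities proportional to $y(t,\cdot)e^{\theta}$. The partial likelihood is then a true conditional likelihood, and covariate paths and censoring play no further part.

This paper asks when (1.1) and (1.2) are asymptotically the same experiment. The familiar Poisson form of the survival likelihood (Holford[12]) does not answer this, because it uses the observed person-time, which is random and lies on $n$ curves. Keeping only the failures does not answer it either, because their distribution involves the at-risk density at the unknown parameter.

Under the assumptions of §2, and in local neighborhoods, the threshold for the smoothness $s$ is

$$s=(d-\kappa)/2 .$$

Here $\kappa=0$ for fixed covariates, $\kappa=1$ for random linear drift, and $\kappa=\min(d,2)$ for Brownian motion. Equivalence is proved above the threshold in every dimension. Nonequivalence is proved below it when $\kappa>0$ and the paths have the corresponding covering dimension.

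Later work on the nonparametric Cox model gives rates and limit laws for particular estimators; see Huang et al.[13], Chen et al.[7], Underwood et al.[23] and Ghosal, Meng and Li[10]. Equivalence with white noise is known for regression and density models; see Brown and Low[4], Nussbaum[20], Grama and Nussbaum[11], Brown et al.[3], Reiß[22] and Jirak, Meister and Rohde[14]. Those theorems do not cover the Cox model, and they need smoothness greater than half the number of arguments of the unknown function. Brown and Zhang[5] showed that such a restriction is necessary. The closest non-Gaussian result is the Poissonization of a density sample by Low and Zhou[19].

The results are stated in §2. In §3 the score functions of the two experiments are joined by a sequence of rotations. In §4 these rotations are carried out on the data by a jump process whose moves conserve local polynomial moments. Necessity is treated in §5.

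## 2. Basic Definitions and the Main Asymptotic Results

### 2.1. Counting Process Formulation

The framework is that of Andersen and Gill[2], with time in $[0,1]$. The *record* of an individual is $\omega=(N,Y,X)$. Here $N$ counts failures, and $Y\in\{0,1\}$ and $X\in[0,1]^d$ are predictable. A law $P$, with parameters $(\theta_0,\lambda_0)$, is the center of the local model. Cumulative hazards are denoted by $\Lambda$ and $\Lambda_0$, and $K$ is a fixed constant.

**Assumption A.** (Measurement Model)

*(i) The $n$ records are iid elements of a standard Borel space $\Omega$, and $N(1)\le1$. Under $P$, the process $N$ has intensity $Y(t)\lambda_0(t)e^{\theta_0(X(t))}$.*

*(ii) $|\theta_0|\le K$ and $K^{-1}\le\Lambda_0(1)\le K$.*

*(iii) $E[Y(t)g(X(t))]=\int g(x)y(t,x)\,dx$ for bounded $g$, where $K^{-1}\le y\le K$.*

Fix $0\le\kappa\le\min(d,2)$. Let $\|\cdot\|_-$ be the norm dual to that of the Sobolev space $W_2^{\kappa/2}([0,1]^d)$, and put $\bar y=\int y(t,\cdot)\,d\Lambda_0(t)$.

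**Assumption B.** (Covariate Motion)

*(i) For bounded $a$ and square integrable $g$,*

$$E\Big(\int a(t)g(X(t))Y(t)\,d\Lambda_0(t)\Big)^2\le K\|a\|_\infty^2\|g\|_-^2 .$$

*(ii) Multiplication by $1/\bar y$, or by any $y(t,\cdot)$, has norm at most $K$ on $W_2^{\kappa/2}$.*

Part (i) says that oscillations average out along a path; compare Catellier and Gubinelli[6]. After enlarging $K$, part (ii) holds if the functions $y(t,\cdot)$ are uniformly Lipschitz, and both parts follow from Assumption A when $\kappa=0$.

### 2.2. The Parameter Space and the Experiments

Let $\rho(dt,dx)=y(t,x)e^{\theta_0(x)}\,d\Lambda_0(t)\,dx$. For a function $u(t,x)$ define

$$Ju=\int u(t,X(t))\,dN(t),\qquad Fu=\int u(t,X(t))Y(t)e^{\theta_0(X(t))}\,d\Lambda_0(t).$$

A parameter $(\theta,\lambda)$ is represented by

$$\alpha=\lambda/\lambda_0-1,\qquad\beta=e^{\theta-\theta_0}-1,\qquad u=\alpha+\beta+\alpha\beta .$$

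For a dyadic number $h\in[n^{-1/d},1/2]$ put $\delta=h^s$ and $\varepsilon=h^{s+\kappa/2}$. The parameter space $\Theta(h)$ consists of the pairs for which $\theta-\theta_0$ has Hölder norm of order $s$ at most $K$, and

$$\|\alpha\|_\infty\le\delta,\qquad\|\beta\|_\infty\le\delta,\qquad\|F\alpha\|_{L_2(P)}\le\varepsilon,\qquad\|e^\theta-e^{\theta_0}\|_-\le\varepsilon.\tag{2.1}$$

No smoothness is imposed on the baseline hazard. Three experiments are indexed by $\Theta(h)$.

- In the *Cox experiment* $\mathcal C_n$ there are $n$ independent records with density $(1+Ju)e^{-Fu}$ relative to $P$. This is the usual likelihood for (1.1) when the covariate and censoring mechanisms are noninformative; see Andersen et al.[1].
- In the *Poisson experiment* $\mathcal P_n$ one observes a Poisson process with intensity $n(1+u)\rho$, which is (1.2).
- In the *Gaussian experiment* $\mathcal G_n$ one observes $2\sqrt{1+u}$ in white noise of level $n^{-1/2}$ on $L_2(\rho)$.

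The Le Cam distance $\Delta$ is the infimum of the numbers $e$ such that each experiment can be mapped into the other, by a Markov kernel free of the parameter, with total variation error at most $e$. Total variation is normalized to lie in $[0,1]$. For every loss in $[0,1]$, a risk function attainable in one experiment is then attainable in the other to within $e$; see Le Cam[18].

**Asymptotic Notation.** The relation $\lesssim$ allows a constant depending only on $K,s,d,\kappa$, and $\approx$ means that it holds in both directions. An unmarked norm is an $L_2$ norm or the associated operator norm. The symbols $\|\cdot\|_{HS}$ and $\|\cdot\|_{2\to\infty}$ denote the Hilbert–Schmidt norm and the norm from $L_2$ to $L_\infty$.

### 2.3. Main Asymptotic Results

**Theorem 2.1.** (Poisson Equivalence)

*Suppose Assumptions A and B hold and $\gamma=s-(d-\kappa)/2>0$. Then on $\Theta(h)$*

$$\Delta(\mathcal C_n,\mathcal P_n)\lesssim\big(h^\gamma+n^{1/2}h^{2s+\kappa/2}\big)\log n .\tag{2.2}$$

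*In particular the distance tends to zero if $h\approx n^{-c}$ with $1/(4s+\kappa)<c\le1/(2s+d)$. At the right endpoint the bound is $n^{-\gamma/(2s+d)}\log n$.*

Proof: Combine Lemma 4.1 and Theorem 4.4, noting that $\delta\le h^\gamma$. *Q.E.D.*

**Theorem 2.2.** (Necessity)

*Suppose Assumptions A and B hold, $s>0$, and $h\gtrsim n^{-1/(2s+d)}$.*

*(i) Let $\kappa>0$. Suppose that, for every dyadic $\ell$, the expected number of dyadic cubes of side $\ell$ visited by an individual while at risk is at most $K\ell^{-\kappa}$. If $s<(d-\kappa)/2$, then $\Delta(\mathcal C_n,\mathcal P_n)\to1$.*

*(ii) If $s<d/2$, then $\Delta(\mathcal P_n,\mathcal G_n)\to1$.*

The proof is in §5. Thus for $(d-\kappa)/2<s<d/2$, and $h\approx n^{-c}$ as in Theorem 2.1, the Cox experiment approaches $\mathcal P_n$ while its distance from $\mathcal G_n$ tends to the largest possible value.

**Proposition 2.3.** (Examples)

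*Let $X(t)=X(0)+W(t)$ modulo 1, where $W$ is a $d$-dimensional fractional Brownian motion of index $H\in[1/2,1]$. Let $X(0)$, $W$ and a right censoring time $C$ be independent, with $P(C\ge1)>0$. Suppose $\lambda_0$ is bounded and $\Lambda_0(1)>0$. Suppose $\theta_0$ and the positive density $f_0$ of $X(0)$ are periodic and Lipschitz. Then, for some $K$, Assumptions A and B and the covering bound of Theorem 2.2(i) hold with $\kappa=\min(d,1/H)$.*

The case $H=1$ is motion along a straight line with Gaussian velocity.

Proof: The at-risk density is

$$y(t,x)=P(C\ge t)\,E\Big[f_0(x-W(t))\exp\Big\{-\int_0^te^{\theta_0(x-W(t)+W(t'))}\,d\Lambda_0(t')\Big\}\Big].$$

It is Lipschitz in $x$ and bounded above and below. Given the path and $C$, the end of follow-up has a bounded density apart from an atom at $\min(C,1)$. Hence in B(i) it is enough to treat integrals over fixed intervals with $Y$ removed. Parseval's identity in the variable $X(0)$ bounds their second moments by a multiple of

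$$\|a\|_\infty^2\sum_{k\in\mathbb Z^d}|\hat g_k|^2\iint e^{-2\pi^2|k|^2|t-t'|^{2H}}dt\,dt'\lesssim\|a\|_\infty^2\sum_k|\hat g_k|^2(1+|k|)^{-\kappa}.$$

The last sum is $\lesssim\|g\|_-^2$. By self-similarity, the expected number of cubes of side $\ell$ visited during a time $\ell^{1/H}$ is bounded. This gives the covering bound. *Q.E.D.*

**Remarks.**

(i) At $h=n^{-1/(2s+d)}$ the radii $\delta$ and $\varepsilon$ are, up to logarithms, the errors of a projection density estimator in the sup-norm and in $\|\cdot\|_-$. Theorem 2.1 allows radii larger by a power of $n$. The neighborhoods therefore extend far beyond contiguous alternatives.

(ii) Above the threshold, the limit depends on the covariate dynamics and the censoring only through $y$. If $y(t,x)=y_1(t)y_2(x)$, the covariate values in $\mathcal P_n$ are a sample from the density proportional to $y_2e^\theta$. Cox regression then becomes density estimation.

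(iii) The theorem is local, and its kernels depend on $P$. No global equivalence is asserted. The boundary case $s=(d-\kappa)/2$ and the case of recurrent failures are not settled here.

## 3. The Score Operators

The scores of $\mathcal P_n$ and $\mathcal C_n$ are described by $J$ and $J-F$. Both are isometries from $L_2(\rho)$ into $L_2(P)$. For $J$ this uses $N(1)\le1$. For $J-F$ it is the martingale isometry; compare Efron and Johnstone[9]. Therefore $\|F\|\le2$ and

$$\langle Ju,Fw\rangle+\langle Fu,Jw\rangle=\langle Fu,Fw\rangle.\tag{3.1}$$

Both $J$ and $F$ are bounded on $L_1$ and on $L_\infty$, so their adjoints are bounded on $L_\infty$.

### 3.1. Additive Projections

A function $w=a(t)+p(x)$ is called *additive*. The measure $\rho$ is comparable with $d\Lambda_0\,dx$. Hence, if either summand is centered,

$$\|a\|+\|p\|\lesssim\|w\|.\tag{3.2}$$

Let $V(\ell)$ consist of the additive functions with $a$ arbitrary and with $p$ a polynomial of degree less than $s$ on each dyadic cube of side $\ell$. Let $\Pi(\ell)$ be the orthogonal projection onto $V(\ell)$ in $L_2(\rho)$. Put $h_j=2^{-j}h$ for $0\le j\le m$, where $m$ is the largest index with $nh_m^d\ge1$, and write

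$$\Pi_j=\Pi(h_j),\qquad\Pi_{-1}=0,\qquad D_j=\Pi_j-\Pi_{j-1},\qquad\varepsilon_j=h_j^{s+\kappa/2}+\delta\varepsilon .$$

**Lemma 3.1.**

*(a) The projections $\Pi(\ell)$ are uniformly bounded on $L_\infty$.*

*(b) For $j\ge1$, $D_j$ has rank $\lesssim h_j^{-d}$, $\|D_j\|_{2\to\infty}\lesssim h_j^{-d/2}$ and $\|FD_j\|\lesssim h_j^{\kappa/2}$. Also $\|FD_0\|_{HS}^2\lesssim h^{\kappa-d}\log n$.*

*(c) On $\Theta(h)$,*

$$\|Fu\|\lesssim\varepsilon,\qquad\|(I-\Pi_j)u\|\lesssim h_j^s+\delta^2,\qquad\|F(I-\Pi_j)u\|\lesssim\varepsilon_j .$$

Proof: (a) Write $\Pi(\ell)w=a+p$ with $p$ centered. The normal equations give $a=E_\rho[w-p\mid t]$, so $\|a\|_\infty\lesssim\|w\|_\infty+\|p\|\lesssim\|w\|_\infty$. On each cube, $p$ is the polynomial least squares fit to $w-a$, with a weight bounded above and below. Such fits are bounded in sup-norm.

(b) The *margins* of $w$ are $w_1(t)=\int wye^{\theta_0}\,dx$ and $w_2(x)=\int wye^{\theta_0}\,d\Lambda_0$. It is first shown that, for additive $w$,

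$$\|Fw\|\lesssim\|w_1\|_{L_2(\Lambda_0)}+\|w_2\|_- .\tag{3.3}$$

Let $p=E_\rho[w\mid x]=e^{-\theta_0}w_2/\bar y$. By Assumption B, both $\|Fp\|$ and the time margin $|p_1(t)|$ are $\lesssim\|w_2\|_-$. The function $w-p$ is additive and orthogonal to all functions of $x$. If $a$ is its centered time component, then

$$\|w-p\|^2=\int a\,(w_1-p_1)\,d\Lambda_0 .$$

By (3.2), $\|w-p\|$ is bounded by a multiple of the right side of (3.3). This proves (3.3).

If $w$ is additive and orthogonal to $V(\ell)$, then $w_1=0$ and $w_2$ integrates to zero on each cube. The Poincaré inequality and interpolation give $\|w_2\|_-\lesssim\ell^{\kappa/2}\|w_2\|$, so

$$\|Fw\|\lesssim\ell^{\kappa/2}\|w\|.\tag{3.4}$$

This bounds $\|FD_j\|$. For $j\ge1$, every element of the range of $D_j$ has the form $p-E_\rho[p\mid t]$, with $p$ a centered piecewise polynomial. This gives the rank bound and, by (3.2), the $L_2$ to $L_\infty$ bound.

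On functions of $t$ alone, $F$ has a bounded kernel and hence a bounded Hilbert–Schmidt norm. Adding the dyadic levels one at a time and using (3.4) gives $\|FD_0\|_{HS}^2\lesssim1+\sum_{\ell\ge h}\ell^{\kappa-d}$.

(c) By (2.1) and B(i), $\|F\alpha\|+\|F\beta\|\lesssim\varepsilon$ and $\|F(\alpha\beta)\|\lesssim\delta\varepsilon$. Taylor's theorem gives $\|(I-\Pi_j)(\alpha+\beta)\|\lesssim h_j^s$. The first two claims follow.

By (3.4), the third reduces to $\|F\Pi_j(\alpha\beta)\|\lesssim\delta\varepsilon$. Let $w$ be the projection of $\alpha\beta$ onto all additive functions. It has the same margins as $\alpha\beta$, namely

$$w_1=\alpha\int(e^\theta-e^{\theta_0})\,y\,dx,\qquad w_2=(e^\theta-e^{\theta_0})\int\alpha y\,d\Lambda_0 .$$

Thus B(ii) and (3.3) give $\|Fw\|\lesssim\delta\varepsilon$. Finally, $\Pi_j(\alpha\beta)=\Pi_jw$, and (3.4) gives $\|F(w-\Pi_jw)\|\lesssim h_j^{\kappa/2}\delta^2\le\delta\varepsilon$. *Q.E.D.*

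### 3.2. Rotating One Score into the Other

Let $\Omega_2$ be the disjoint union of two copies of $\Omega$, and let $P_2$ equal $P$ on each. For $0\le\tau\le\pi/2$ define $M_\tau:L_2(\rho)\to L_2(P_2)$ by

$$M_\tau=\big(J-\sin^2\tau\,F,\ \ \sin\tau\cos\tau\,F\big).$$

By (3.1), every $M_\tau$ is an isometry. The endpoints are $(J,0)$ and $(J-F,0)$. With a dot denoting $d/d\tau$, one has $\|\dot Mw\|=\|Fw\|$.

This path is now factored by scale, with the finest scale moved first. The ordering serves the same purpose as the triangular transformation of Reiß[22]. The generator used is a version of the transformation function of Kato[15].

**Theorem 3.2.** (Factorization)

*There are continuous families $B_j(\tau)$, $0\le j\le m$, of antisymmetric Hilbert–Schmidt operators on $L_2(P_2)$ with the following property. For each parameter in $\Theta(h)$ there are solutions of $\dot g_j=B_jg_j$ such that*

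$$g_0(\pi/2)=M_{\pi/2}u,\qquad g_j(\pi/2)=g_{j-1}(0)\ \ (j\ge1),\qquad\|g_m(0)-M_0u\|\lesssim\varepsilon_m .$$

*Uniformly in $\tau$ and $j$, $\|g_j\|_\infty\lesssim\delta$, and:*

*(i) $\|B_0\|_{HS}^2\lesssim h^{\kappa-d}\log n$ and $\|B_0g_0\|\lesssim\varepsilon$.*

*(ii) For $j\ge1$ the range of $B_j$ is orthogonal to $M_0V(h_{j-1})$, and*

$$\|B_j\|\lesssim h_j^{\kappa/2},\qquad\|B_j\|_{HS}\lesssim h_j^{(\kappa-d)/2},\qquad\|B_j\|_{2\to\infty}\lesssim h_j^{-d/2},$$

$$\|g_j-M_0u\|+\|B_jg_j\|\lesssim\varepsilon_j .$$

Proof: Since $M^*M=I$, the operator $G=M^*\dot M=-\dot M^*M$ is antisymmetric. So is

$$R_j=\dot M\Pi_jM^*-M\Pi_j\dot M^*-M\Pi_jG\Pi_jM^*,$$

and direct multiplication gives

$$\dot M-R_jM=(I-M\Pi_jM^*)\,\dot M\,(I-\Pi_j).\tag{3.5}$$

Let $O_j$ solve $\dot O_j=R_jO_j$ with $O_j(0)=I$, so that $O_{-1}=I$. These operators are orthogonal. By Lemma 3.1(a) and Gronwall's inequality, they and their adjoints are uniformly bounded on $L_\infty$. Integrating (3.5) and using Lemma 3.1(c) yields

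$$O_j(\tau)M_0\Pi_j=M_\tau\Pi_j,\qquad\|O_j(\tau)^*M_\tau u-M_0u\|\lesssim\varepsilon_j.\tag{3.6}$$

Define

$$B_j=O_{j-1}^*(R_j-R_{j-1})O_{j-1},\qquad g_j(\tau)=O_{j-1}(\tau)^*O_j(\tau)\,O_j(\pi/2)^*M_{\pi/2}u .$$

The differential equations, the endpoint relations and the sup-norm bound follow at once. Moreover,

$$R_j-R_{j-1}=\dot MD_jM^*-MD_j\dot M^*+MD_j\dot M^*M\Pi_jM^*-M\Pi_{j-1}M^*\dot MD_jM^* .$$

Every term contains $\dot MD_j$ or its adjoint, and every factor is bounded on $L_2$ and on $L_\infty$. All the operator bounds therefore follow from Lemma 3.1(b).

Let $j\ge1$. By (3.5) and (3.6), $B_jM_0\Pi_{j-1}=0$. Antisymmetry then gives the claim about the range. It also follows that

$$\|B_jM_0u\|\lesssim h_j^{\kappa/2}(h_j^s+\delta^2)\le\varepsilon_j .$$

The function $e=g_j-M_0u$ satisfies $\dot e=B_je+B_jM_0u$, and $\|e(0)\|\lesssim\varepsilon_j$ by (3.6). This proves (ii).

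For $j=0$, (3.6) gives $\|g_0(\tau)-M_\tau u\|\lesssim\varepsilon$, and (3.5) gives $\|R_0M_\tau u\|\lesssim\|Fu\|+\varepsilon_0\lesssim\varepsilon$. This proves (i). *Q.E.D.*

## 4. Validity of the Poisson Approximation

Orthogonal maps act exactly on Gaussian shift experiments, and Khmaladze[16] has used them to relate weak limits of empirical processes. Here a rotation must act on the points themselves, with small error in total variation.

Since (2.2) is trivial when $\delta$ is bounded away from zero, $\delta$ is taken to be smaller than a suitable constant throughout this section.

### 4.1. Linearization

Let $\mathrm{Po}(g)$ be the law of the Poisson process on $\Omega_2$ with intensity $n(1+g)P_2$. For $|g|,|g'|\le1/2$, the Hellinger bound gives

$$\|\mathrm{Po}(g)-\mathrm{Po}(g')\|_{TV}\lesssim n^{1/2}\|g-g'\|.\tag{4.1}$$

The same bound holds for iid samples of size $n$.

**Lemma 4.1.** *The experiment $\mathcal P_n$ is equivalent to $\{\mathrm{Po}(M_0u)\}$. The distance from $\mathcal C_n$ to $\{\mathrm{Po}(M_{\pi/2}u)\}$ is $\lesssim\delta+n^{1/2}\delta\varepsilon$.*

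Proof: Under $\mathrm{Po}(M_0u)$, the failure times and the covariates at failure in the first copy of $\Omega$ are sufficient. They form the experiment $\mathcal P_n$.

The probability density $f=1+(J-F)u$ satisfies $\|(1+Ju)e^{-Fu}-f\|\lesssim\delta\|Fu\|$. Replacing the Cox density by $f$ therefore costs $\lesssim n^{1/2}\delta\varepsilon$.

It remains to change the sample size between $n$ and a Poisson variable $n'$ of mean $n$; compare [19]. Deleting points is exact. If a draw from $P$ is inserted at a random position in a sample of size $k-1$, the likelihood ratio relative to a sample of size $k$ is $k^{-1}\sum_i1/f(\omega_i)$. Its standard deviation is $\lesssim\delta k^{-1/2}$. The total cost in either direction is thus $\lesssim\delta\,E|\sqrt{n'}-\sqrt n|\le\delta$. The points in the second copy of $\Omega$ are ancillary and independent of the rest. *Q.E.D.*

### 4.2. Reaction Systems and the Main Theorem

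A *reaction system* is a standard Borel measure space $(Z,\nu)$ with $\nu(Z)\lesssim1$, divided into a bounded number of types. Each $z\in Z$ specifies two lists $A^-(z)$ and $A^+(z)$ of points of $\Omega_2$. Their lengths are bounded by a constant $k$ and depend only on the type and the sign. The reaction replaces $A^-$ by $A^+$.

The system has *mesh* $v\in[1/n,1]$ if each type has a number $v'\in[v,1]$, and disjoint cells of $P_2$-measure $\lesssim v'$, with the following property. Whenever $A^\pm$ has length $l\ge1$, its distribution under $\nu$ has a density $\lesssim(v')^{1-l}$ relative to $P_2^l$, and this density vanishes unless all $l$ points lie in one cell.

Define

$$\nabla\varphi(z)=\sum_{\omega\in A^+(z)}\varphi(\omega)-\sum_{\omega\in A^-(z)}\varphi(\omega).$$

This is a bounded map from $L_2(P_2)$ to $L_2(\nu)$. The system *generates* a closed subspace $\mathcal E$ if there is a linear map $\Gamma:\mathcal E\to L_2(\nu)$, with norm $\lesssim1$ in both $L_2$ and $L_\infty$, such that $\nabla^*\Gamma\phi=\phi$ on $\mathcal E$.

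For $f=1+g$ put

$$f^\pm(z)=\prod_{\omega\in A^\pm(z)}f(\omega),\qquad b=f^+-f^- .$$

If $\|g\|_\infty\lesssim\delta$, then $|b|\lesssim\delta$ and $|b-\nabla g|\lesssim\delta^2$.

The simplest system consists of *births*: $Z=\Omega_2$, $\nu=P_2$, $A^-$ is empty and $A^+(z)=(z)$. It has mesh 1 and generates $L_2(P_2)$, with $\Gamma=I$ and $b=\nabla g=g$.

**Lemma 4.2.** (Rotation of a Poisson process)

*Let a system of mesh $v$ generate $\mathcal E$. Let $B(\tau)$ be a continuous family of antisymmetric Hilbert–Schmidt operators with range in $\mathcal E$. There is one Markov kernel which, for every solution of $\dot g=Bg$ with $\|g\|_\infty\lesssim\delta$, maps $\mathrm{Po}(g(0))$ to $\mathrm{Po}(g(\pi/2))$ with error*

$$\lesssim\frac1n+\sup_\tau\Big\{(n^{1/2}\delta+v^{-1/2})\|Bg\|+n^{1/2}\|B\|\,\|b-\nabla g\|+\|b\,\Gamma B\|_{HS}\Big\}.\tag{4.2}$$

*In the last term $b$ acts by multiplication. The same bound holds for a kernel in the reverse direction.*

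**Lemma 4.3.** (Conservative reactions)

*For each dyadic $\ell\in[n^{-1/d},1]$ there is a system of mesh $\ell^d$ that generates the orthogonal complement of $M_0V(\ell)$ and satisfies $|\nabla M_0(\alpha+\beta)|\lesssim\ell^s$ on $\Theta(h)$.*

**Theorem 4.4.** *Under the hypotheses of Theorem 2.1, the distance between $\{\mathrm{Po}(M_0u)\}$ and $\{\mathrm{Po}(M_{\pi/2}u)\}$ is $\lesssim(h^\gamma+n^{1/2}\delta\varepsilon)\log n$.*

Proof: Apply Lemma 4.2 to each stage of Theorem 3.2. For $j=0$ use births. The bound (4.2) is then

$$\lesssim n^{1/2}\delta\varepsilon+\varepsilon+\delta\|B_0\|_{HS}+n^{-1}\lesssim n^{1/2}\delta\varepsilon+h^\gamma(\log n)^{1/2}.$$

For $j\ge1$ use Lemma 4.3 with $\ell=h_{j-1}$. With $e=g_j-M_0u$ one has $|b|\lesssim h_j^s+\delta^2+|\nabla e|$, and hence

$$\|b\,\Gamma B_j\|_{HS}\lesssim(h_j^s+\delta^2)\|B_j\|_{HS}+\|e\|\,\|B_j\|_{2\to\infty}.$$

Apart from the term $1/n$, the bound (4.2) is therefore at most a multiple of

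$$(n^{1/2}\delta+h_j^{-d/2})\,\varepsilon_j+n^{1/2}h_j^{\kappa/2}\delta^2+(h_j^s+\delta^2)\,h_j^{(\kappa-d)/2}.$$

Since $h_j^{-d/2}\le n^{1/2}$, $h_j^{\kappa/2}\delta\le\varepsilon$ and $\varepsilon_j\le2\varepsilon$, this is $\lesssim h_j^\gamma+n^{1/2}\delta\varepsilon$. The proof of Lemma 4.2 shows that the term $1/n$ can be replaced by any positive number, so it is absorbed at every stage.

By (4.1), the passage between $M_0u$ and $g_m(0)$ costs $\lesssim n^{1/2}\varepsilon_m\lesssim h_m^\gamma+n^{1/2}\delta\varepsilon$. There are $\lesssim\log n$ stages, and their kernels can be composed in either direction. *Q.E.D.*

### 4.3. Proofs of Lemmas 4.2 and 4.3

Three standard facts are used for a Poisson process $\eta$ with finite intensity $\mu$; see Last and Penrose[17].

- *Mecke's formula.* Summing over ordered $l$-tuples $A$ of distinct points of $\eta$,
$$E\sum_A\Psi(A,\eta-A)=\int E\Psi(A,\eta)\,\mu^l(dA).$$
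- *Chaos expansion.* For symmetric square integrable $G$, the sum $\sum_AG(A)$ has orthogonal components of degrees $i=0,\dots,l$. The component of degree $i\ge1$ has variance $i!\binom li^2\|\int G\,d\mu^{l-i}\|^2_{L_2(\mu^i)}$.
- *Differences.* If $U$ has degree at most $k$, then $U(\eta+\omega)-U(\eta)$ has degree at most $k-1$, and
$$\int E\{U(\eta+\omega)-U(\eta)\}^2\,\mu(d\omega)\le k\operatorname{Var}U.\tag{4.3}$$

**Proof of Lemma 4.2.** A jump process is constructed, and its adjoint is compared with the derivative of the target law, as in the method of Yau[24]. Expectations are taken under $\mathrm{Po}(g(\tau))$.

*Step 1. The jump process.* For each type and sign, write the joint distribution of $(A^\pm(z),z)$ as $P_2^l(dA)\,\nu^\pm(A,dz)$. For a function $\Psi(z,\eta)$ define

$$\int\Psi\,d\eta^\pm=\sum_{\rm types}n^{-l}\sum_A\int\Psi(z,\eta-A)\,\nu^\pm(A,dz).$$

A type with $l=0$ contributes its $\nu$-integral. Mecke's formula becomes

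$$E\int\Psi\,d\eta^\pm=\int E\Psi(z,\eta)\,f^\pm(z)\,\nu(dz).\tag{4.4}$$

Let $r(z,z')$ be the antisymmetric kernel of $\Gamma B\Gamma^*$, chosen jointly measurable in $\tau$. Put

$$c(z,\eta)=\int r(z,\cdot)\,d(\eta^+-\eta^-),$$

and let $c_+$ and $c_-$ be its positive and negative parts. Write $\partial\Phi(z,\eta)=\Phi(\eta+A^+(z))-\Phi(\eta+A^-(z))$ and define

$$L\Phi=n\int c_+\,\partial\Phi\,d\eta^- -n\int c_-\,\partial\Phi\,d\eta^+ .$$

This generator runs a reaction forward when $c>0$ and backward when $c<0$. It does not depend on $g$.

Two applications of (4.4) give, for bounded $\Phi$,

$$E\,L\Phi=n\int E\big[(c_+f^--c_-f^+)\,\partial\Phi\big]\,d\nu=E[\Phi W],$$

where

$$W=n\int\Big(c-\frac{c_+b}{f^+}\Big)d\eta^+-n\int\Big(c-\frac{c_-b}{f^-}\Big)d\eta^- .$$

The score of the target law with respect to $\tau$ is $S=\int(Bg/f)\,d(\eta-nfP_2)$.

Suppress all jumps wherever the total rate exceeds a large constant. The total rate is integrable, jointly with $\tau$, under the Poisson law of intensity $2nP_2$. Every $\mathrm{Po}(g)$ has density at most $e^{4n}$ relative to that law. The error due to the suppression can therefore be made smaller than any prescribed positive number, uniformly in $g$. Duhamel's formula for the resulting bounded generator bounds the remaining error by $\int E|W-S|\,d\tau$.

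*Step 2. Cancellation.* The quantity $\int c\,d(\eta^+-\eta^-)$ is a sum over pairs of disjoint tuples. It is the integral of the antisymmetric function $r$ against a symmetric signed measure, and it converges absolHence it is zero. Since $c_+-c_-=c$, it follows that $W=W_0-nI^++nI^-$, where

$$I^\pm=\int\frac{c_\pm b}{f^\pm}\,d\eta^\pm-\int c_\pm b\,d\nu,\qquad W_0=-n\int cb\,d\nu=n\int\bar c\,d(\eta^+-\eta^-),$$

and $\bar c=Ec=\Gamma B\Gamma^*b$. Taking adjoints in $\nabla^*\Gamma B=B$ gives $B\Gamma^*\nabla=B$. Therefore

$$\|\bar c\|\lesssim\|Bg\|+\|B\|\,\|b-\nabla g\|,\qquad\|\nabla^*\bar c-Bg\|\lesssim\|B\|\,\|b-\nabla g\|.\tag{4.5}$$

*Step 3. The main term.* Within a type, any $i$ entries of $A^\pm$ have joint density $\lesssim(v')^{1-i}$. Let $\chi(z)$ be nonrandom. By the Cauchy–Schwarz inequality, the component of degree $i\ge1$ of $\int\chi\,d\eta^\pm$ has variance

$$\lesssim n^{-1}(nv)^{1-i}\|\chi\|^2.\tag{4.6}$$

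Now $EW_0=n\langle\bar c,b\rangle=0$ by antisymmetry. By (4.6), the components of $W_0$ of degree at least two have norm $\lesssim v^{-1/2}\|\bar c\|$. The component of degree one is $\int\psi\,d(\eta-nfP_2)$, where for all $\varphi$

$$\langle\psi f,\varphi\rangle=\int\bar c\,\Big(f^+\sum_{A^+}\varphi-f^-\sum_{A^-}\varphi\Big)d\nu .$$

Since $|f^\pm-1|\lesssim\delta$, one has $\|\psi f-\nabla^*\bar c\|\lesssim\delta\|\bar c\|$. Consequently

$$E|W_0-S|\lesssim(n^{1/2}\delta+v^{-1/2})\|\bar c\|+n^{1/2}\|\nabla^*\bar c-Bg\|.\tag{4.7}$$

*Step 4. The terms $I^\pm$.* Fix a sign and a type with $l\ge1$; types with $l=0$ contribute nothing. Let $I$ be the corresponding part of $I^\pm$. Write $\Psi=c_\pm b$, and let $A$ and $A'$ be the lists belonging to $z$ and $z'$.

Let $U$ have degree at most $k$. For any cell $Q$ of this type, (4.3) and $nv'\ge1$ imply

$$\frac1{v'}\int_QE\,U(\eta+\omega)^2\,P_2(d\omega)\lesssim EU^2.\tag{4.8}$$

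This may be iterated to add several points. Now add the points of $A'$ one at a time. In each increment, apply (4.8) to the points already added and (4.3) to the new point. The result is

$$\int E\{U(\eta+A')-U(\eta)\}^2\,\nu(dz')\lesssim n^{-1}\operatorname{Var}U.\tag{4.9}$$

Expand $EI^2$ by Mecke's formula. The pairs of disjoint tuples, together with the terms containing $\int\Psi\,d\nu$, give exactly

$$\iint E\Big[\{\Psi(z,\eta+A')-\Psi(z,\eta)\}\{\Psi(z',\eta+A)-\Psi(z',\eta)\}\Big]\,\nu(dz)\,\nu(dz').$$

Bound the product by the average of the two squares. Positive and negative parts are 1-Lipschitz, so (4.9) with $U=c(z,\cdot)$ bounds this expression by a multiple of $n^{-1}\int b^2\operatorname{Var}c\,d\nu$.

Pairs sharing $i\ge1$ points carry a factor $n^{-i}$. In each of the two factors $\Psi$, the configuration is enlarged by the $l-i$ unshared points of the other tuple, and these lie in the same cell. The density bound and (4.8) show that such pairs contribute $\lesssim n^{-i}(v')^{1-i}\int b^2Ec^2\,d\nu$.

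By (4.6), $\operatorname{Var}c(z,\cdot)\lesssim n^{-1}\|r(z,\cdot)\|^2$. Altogether,

$$E(nI^\pm)^2\lesssim n\int b^2Ec^2\,d\nu\lesssim n\delta^2\|\bar c\|^2+\|b\,\Gamma B\|_{HS}^2 .$$

With (4.5) and (4.7), this proves (4.2). For the reverse direction use $-B(\pi/2-\tau)$. *Q.E.D.*

**Proof of Lemma 4.3.** Here "polynomial" means a polynomial of degree less than $s$.

*Step 1. A collision in the unit cube.* Let $\mathbf p(x)$ be the vector of nonconstant monomials. No nonzero combination of them has an identically vanishing gradient. So for some $k_0$, the map $\Sigma(\zeta)=\sum_{i\le k_0}\mathbf p(\zeta^i)$ has a surjective derivative at some tuple of interior points.

Near that tuple, use local coordinates that include $\Sigma$. Translation in these coordinates gives local diffeomorphisms $T_\sigma$, smooth in small $\sigma$, with $\Sigma(T_\sigma\zeta)=\Sigma(\zeta)-\sigma$.

Let $\zeta_1,\dots,\zeta_L$ have a smooth density supported sufficiently near that tuple. Let $x$ and $x'$ be uniform on the cube, and take all these variables independent. For a large constant $L$, form the list

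$$\mathbf x^+=\big(x,\ T_{\mathbf p(x)/L}\zeta_1,\ \dots,\ T_{\mathbf p(x)/L}\zeta_L\big),$$

and form $\mathbf x^-$ in the same way from $x'$. If $s\le1$, simply take $\mathbf x^+=(x)$ and $\mathbf x^-=(x')$. Each list has a bounded density, and every polynomial has the same sum over the two lists.

Let $q(\cdot\,;\sigma)$ be the sum of the $k_0$ marginal densities of $T_\sigma\zeta_1$. If $\chi$ is orthogonal to the polynomials, then for all $\varphi$

$$E\Big[\chi(x)\Big(\sum_{\mathbf x^+}\varphi-\sum_{\mathbf x^-}\varphi\Big)\Big]=\int(\chi+\mathcal K\chi)\,\varphi,\tag{4.10}$$

where $\mathcal K$ is the integral operator with kernel

$$L\,\{q(\cdot\,;\sigma)-q(\cdot\,;0)-\sigma\cdot\partial_\sigma q(\cdot\,;0)\},\qquad\sigma=\mathbf p(x)/L .$$

Indeed $\mathbf x^-$ is independent of $x$, and the two subtracted terms are polynomials in $x$.

The kernel is $O(1/L)$. Choose $L$ so that $\mathcal K$ has norm at most $1/2$ on $L_2$ and on $L_\infty$. Taking $\varphi$ to be a polynomial in (4.10) shows that $\mathcal K$ preserves the orthogonal complement of the polynomials. Thus for every $\mu$ in that complement, the choice $\chi=(I+\mathcal K)^{-1}\mu$ makes (4.10) equal to $\int\mu\varphi$.

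*Step 2. The system.* Call a point of $\Omega_2$ a *case* if it lies in the first copy of $\Omega$ and has $N(1)=1$. A *case at $(t,x)$* is a draw from $P$ conditioned on failure at time $t$ with covariate $x$. Let $\bar\Lambda=\Lambda_0/\Lambda_0(1)$. Let $\bar\varphi(x)$ be the mean of $\varphi$ over a case at $(t,x)$, with $t\sim\bar\Lambda$.

Suppose $\phi$ is orthogonal to $M_0V(\ell)$. On the cases, the signed measure $\phi P_2$ has zero failure time marginal. Its covariate marginal has a Lebesgue density $\mu$, which is orthogonal to the polynomials on every cube of side $\ell$. The map $\phi\mapsto\mu$ is bounded in $L_2$ and in $L_\infty$. Three types of reaction are used.

(a) *Births* of records that are not cases, with $\Gamma\phi=\phi$. These contribute $\int_{\rm noncases}\phi\varphi\,dP_2$ to $\langle\Gamma\phi,\nabla\varphi\rangle$.

(b) *Exchanges.* Take a case $\omega$ according to $P_2$, with failure at $(t,x)$. Independently take $t'\sim\bar\Lambda$ and a uniform $x'$. Let $A^+$ consist of $\omega$ and a case at $(t',x')$. Let $A^-$ consist of cases at $(t,x')$ and $(t',x)$. Put $\Gamma\phi=\phi(\omega)$. Since the time marginal vanishes, the contribution is

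$$\int_{\rm cases}\phi\varphi\,dP_2-\int\mu\bar\varphi\,dx .$$

(c) *Collisions.* Choose a cube of side $\ell$ uniformly and rescale the lists of Step 1 to it. Give each position in the list an independent time from $\bar\Lambda$, the same in both lists. Let $A^\pm$ consist of cases at these times and covariates. Put $\Gamma\phi=\chi(x)$, where $\chi$ is computed from the restriction of $\mu$ to the cube. By (4.10) the contribution is $\int\mu\bar\varphi\,dx$.

The three contributions add to $\langle\phi,\varphi\rangle$, so $\nabla^*\Gamma\phi=\phi$. Since $\rho$ is comparable with $d\bar\Lambda\,dx$, the density conditions hold with $v'=1$ for (a) and (b), and with $v'=\ell^d$ for (c).

Types (a) and (b) leave the sum of $M_0(\alpha+\beta)$ unchanged. Type (c) preserves the times and the sum of the Taylor polynomial of $\beta$ on the cube, so it changes that sum by $O(\ell^s)$. *Q.E.D.*

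## 5. Necessity of the Smoothness Conditions

Theorem 2.2 is proved with a prior of random signs, following the idea of Brown and Zhang[5]. In the Poisson model, the absence of failures in a cube is only limited evidence of low risk there. In the Cox model the evidence is stronger wherever the person-time happens to be large.

### 5.1. A Decision Problem

Partition the covariate space into dyadic cubes $Q$ of side $\ell\approx n^{-1/d}$. Fix a nonzero smooth function $0\le\psi\le1$ supported inside the unit cube, and let $\psi_Q$ be its rescaling to $Q$. Take $\lambda=\lambda_0$ and

$$u_\sigma=a\sum_Q\sigma_Q\psi_Q ,$$

where the $\sigma_Q$ are independent fair signs and $a$ is a small multiple of $\ell^s$. The Hölder and sup-norm constraints then hold.

If $\kappa<d$, the Sobolev imbedding theorem gives

$$\|g\|_-^2\lesssim\ell^{d+\kappa}\|g\|_\infty^2\quad\text{for $g$ supported in one cube.}\tag{5.1}$$

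So the prior mean of $\|e^{\theta_0}u_\sigma\|_-^2$ is $\lesssim\ell^{2s+\kappa}$. Call $\sigma$ *good* if $\|e^{\theta_0}u_\sigma\|_-\le\ell^{s+\kappa/2}\log n$. The good signs have prior probability tending to one. They give elements of $\Theta(h)$, because $\ell/h$ is bounded by a negative power of $n$. If $\kappa=d$, the same argument applies with a slightly smaller index in (5.1) and in the definition of good signs.

Let $\mu_Q=n\int\psi_Q\,d\rho\approx1$. The statistician selects a set $\mathcal S$ of cubes and succeeds if

$$U=\sum_{Q\in\mathcal S}\{-\sigma_Q-\tanh(a\mu_Q)\}>n^{1/2}\log n .$$

In all three experiments the likelihood factors over the cubes. The signs are therefore independent given the data, and the posterior variance of $U$ is $\lesssim n$.

In $\mathcal P_n$ the posterior mean of $\sigma_Q$ is at least $-\tanh(a\mu_Q)$. Thus $U$ has nonpositive posterior mean, and the best success probability tends to zero. It remains to find, in each of the other experiments, a set $\mathcal S$ for which the posterior mean of $U$ is of larger order than $n^{1/2}\log n$.

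### 5.2. Proof of Theorem 2.2

For part (ii), the posterior log odds $L_Q$ in $\mathcal G_n$ are, given $\sigma$, independent normal variables with variances $\approx a^2$ and means $O(a^2)$. Select the cubes with $L_Q\le-2a(\mu_Q+1)$. With probability tending to one there are $\gtrsim n$ of them. The posterior mean of $U$ is then $\gtrsim an$, which suffices when $s<d/2$.

For part (i), note that $\kappa<d$. Let $T_Q$ be the sum of $F\psi_Q$ over the $n$ records. Select the cubes that contain no failure and have $T_Q>\mu_Q$. In such a cube the posterior mean of $\sigma_Q$ is $-\tanh(aT_Q)$. So the posterior mean of $U$ is $\gtrsim aD$, where

$$D=\sum_Q1\{\text{no failure in }Q\}\,\min\{1,(T_Q-\mu_Q)_+\}.$$

It will be shown that, uniformly over good $\sigma$,

$$E_\sigma D\gtrsim n\ell^{\kappa/2}.\tag{5.2}$$

Changing one record changes $D$ by a bounded amount, so $\operatorname{Var}_\sigma D\lesssim n$ by the Efron–Stein inequality. Hence (5.2) gives $aD\gtrsim n^{1-(s+\kappa/2)/d}$ with probability tending to one. The exponent exceeds $1/2$ when $s<(d-\kappa)/2$, as required.

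To prove (5.2), observe that each cube is free of failures with probability bounded away from zero. Given that event, $T_Q$ is a sum of $n$ iid variables $\xi_i\ge0$. Let $\mu_Q'\approx1$ be its conditional mean. By B(i) and (5.1),

$$\|F\psi_Q\|^2\le\|F1_Q\|^2\lesssim\ell^{d+\kappa},$$

so the conditional variance of $T_Q$ is $\lesssim\ell^\kappa$.

Next, (3.1) gives $\langle Ju_\sigma,F\psi_Q\rangle=\langle Fu_\sigma,F\psi_Q-J\psi_Q\rangle$. Expanding the density $(1+Ju_\sigma)e^{-Fu_\sigma}$ and using $\sum_Q\psi_Q\le1$ therefore yields

$$\sum_Q|E_\sigma F\psi_Q-EF\psi_Q|\lesssim\|Fu_\sigma\|\lesssim\ell^{s+\kappa/2}\log n .$$

Conditioning a record on having no failure in $Q$ changes the mean of $F\psi_Q$ by at most a multiple of

$$n^{-2}+\langle F1_Q,J1_Q\rangle=n^{-2}+\tfrac12\|F1_Q\|^2\lesssim\ell^{d+\kappa}.$$

Since $s$ and $\kappa$ are positive, it follows that

$$\sum_Q|\mu_Q'-\mu_Q|=o(n\ell^{\kappa/2}).\tag{5.3}$$

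Let $\pi_Q$ be the conditional probability that $\xi_1>0$, and let $V$ be the number of positive $\xi_i$. Apply the Marcinkiewicz–Zygmund inequality, the bound $(\sum\xi_i^2)^{1/2}\ge\sum\xi_i/\sqrt V$, and Jensen's inequality. Conditionally on no failure in $Q$, they give

$$E(T_Q-\mu_Q')_+\gtrsim E\Big(\sum_i\xi_i^2\Big)^{1/2}-\mu_Q'n^{-1/2}\ge\mu_Q'\big\{(1+n\pi_Q)^{-1/2}-n^{-1/2}\big\}.$$

The covering bound gives $\sum_Q\pi_Q\lesssim\ell^{-\kappa}$. By convexity, and because $\kappa<d$, the sum of the right side over $Q$ is $\gtrsim n\ell^{\kappa/2}$. Finally,

$$\min\{1,(T_Q-\mu_Q)_+\}\ge(T_Q-\mu_Q')_+-(T_Q-\mu_Q')^2-|\mu_Q'-\mu_Q| .$$

By the variance bound and (5.3), the last two terms contribute $o(n\ell^{\kappa/2})$ in all. This proves (5.2). *Q.E.D.*
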